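\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Subspaces under Convex Constraints:\\ Query Complexity with and without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finding an $\eps$-stationary point of a smooth, possibly nonconvex function over a known closed convex set in $\R^d$. Each query returns one function value and one directional derivative. Without constraints, random sketches exploit low-dimensional structure at a cost independent of $d$, which no deterministic method can do. We show that, in the worst case over convex sets, this advantage disappears.

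Let $L$ be the gradient Lipschitz constant, $\Delta$ the initial gap, and $T=L\Delta/\eps^2$. Assume $T\ge C$ and $d\ge C\log^2(dT)$ for an absolute constant $C$. If $-H\preceq\nabla^2f\preceq H$ for an unknown matrix $H\preceq LI$ of trace at most $LE$, where $1\le E\le d$, then the query complexity is
\[
\min\{dT,\ dE^{1/3}T^{2/3}+\sqrt{dE}\,T\}
\]
up to logarithmic factors, for deterministic and randomized methods alike. The unconstrained randomized cost is $O(ET)$. For $r\ge C\log^2(dT)$, the complexity is $d\min\{r,T\}+rT$ when $f$ depends on an unknown $r$-dimensional subspace, but it is $dT$ when the Hessian only has rank at most $r$ at each point, again up to logarithmic factors. One deterministic method attains all three bounds. It learns nested subspaces from past directional derivatives, queries only feasible points, and is not told the structure.
\end{abstract}

\section{Introduction}
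We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in K} f(x),
\end{equation}
where $K\subseteq\R^d$ is a known closed convex set, $d\ge2$, and a point $x_0\in K$ is given. Our standing assumption lets the directional derivatives of $f$ drift at different rates in different directions.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ is continuously differentiable and has the following properties.
\begin{itemize}
\item $f(x_0)-\inf_K f\le\Delta$.
\item For some symmetric matrix $A$ with eigenvalues $L\ge a_1\ge\dots\ge a_d\ge0$,
\[
|\ip{s}{\nabla f(x)-\nabla f(y)}|\le\|As\|\,\|x-y\|\qquad\text{for all }s\in\R^d,\ x,y\in K.
\]
\end{itemize}
\end{assumption}

The choice $A=LI$ gives the usual Lipschitz condition on the gradient. We call $x\in K$ \emph{$\eps$-stationary} if
\[
\omega(x):=\operatorname{dist}(-\nabla f(x),N_K(x))\le\eps,
\]
where $N_K(x)$ is the normal cone.

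A \emph{query} is a pair $(x,s)$, and its reply is the exact pair $(f(x),\ip{s}{\nabla f(x)})$. This is what one pass of forward-mode algorithmic differentiation provides. A full gradient costs $d$ queries, and all other computation is free. A randomized method with budget $Q$ makes at most $Q$ adaptive queries and must return an $\eps$-stationary point with probability at least $2/3$ on every problem in its class. Its decision rules are assumed measurable. Throughout,
\[
T:=L\Delta/\eps^2\ge1,\qquad \Lambda:=\log(dT).
\]
The projected gradient method uses $O(dT)$ queries.

Subspace methods try to do better by measuring the gradient in only a few directions per iteration. These directions can be drawn at random, or they can be learned from earlier replies. Menickelly~\cite{men} proposed learning them with a deterministic linear bandit rule, treating the gradient as a drifting reward vector. That paper bounds a regret and leaves open what the resulting optimization method gains over random sketching. It names constrained problems as a setting where learning may help. It also distinguishes \emph{global} subspaces of variation from \emph{local} ones that move with the iterate. We determine what learning and randomization can achieve for \eqref{eq:prob} under each kind of structure.

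\subsection{Contributions}
Table~\ref{tab} summarizes our main result, Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Structure of $f$ & $K=\R^d$, randomized \cite{ptj} & Worst convex $K$ (this paper)\\
\hline
Depends on an $r$-dimensional subspace & $O(rT)$ & $d\min\{r,T\}+rT$\\
$\pm\nabla^2f\preceq H\preceq LI$, $\tr H\le LE$ & $O(ET)$ & $\min\{dT,\ dE^{1/3}T^{2/3}+\sqrt{dE}\,T\}$\\
$\operatorname{rank}\nabla^2f(x)\le r$ for all $x$ & $O(rT)$ & $dT$\\
\hline
\end{tabular}
\caption{The last column is tight up to powers of $\Lambda$, for both deterministic and randomized methods, when $T\ge C$, $C\Lambda^2\le r\le d$, and $1\le E\le d$. The subspace and $H$ are unknown to the method.}
\label{tab}
\end{table}

In these ranges, randomization improves the worst-case cost by at most logarithmic factors. Learning a global structure does pay: as $T$ grows, the factor $d$ in $dT$ falls to $r$ or to $\sqrt{dE}$. A purely local structure gives no polynomial saving to any method, although without constraints it is as useful as a global one.

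These results follow from bounds for an arbitrary spectrum. Define
\[
t_i:=a_i\Delta/\eps^2,\qquad \kappa:=\max\bigl(\{1\}\cup\{k\le d: t_k\ge k\}\bigr).
\]
Section~\ref{sec:method} gives a deterministic method that is told only $K$, $x_0$, $L$, and $\eps$. It uses $O(T+\Lambda d\kappa+\sqrt{\log d}\sum_i t_i)$ queries. Section~\ref{sec:lower} shows that, for $T\ge C$ and $d\ge C\Lambda^2$, every randomized method needs $d\kappa+\sum_{i>r_0}t_i$ queries up to a power of $\Lambda$, where $r_0=O(\Lambda^2)$. When $L=a_1$, the two bounds therefore agree except for logarithmic factors and the contribution of the $r_0$ largest eigenvalues to the sum.

The lower bounds allow queries anywhere in $\R^d$. They use a polytope with exponentially many vertices. For methods that query only feasible points, the spectral lower bound and the first row of Table~\ref{tab} already hold on a product of Euclidean balls (Section~\ref{sec:practical}). Our method is not the upper confidence bound rule of \cite{men}, and we make no claim about that rule.

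\subsection{Related Work}
Random directions give $O(dT)$ queries for unconstrained problems \cite{ns}. Xia and Yuan~\cite{xy} prove a matching randomized lower bound for exact function values when $d\gtrsim T\log T$. Bounds in which a Hessian trace replaces $dL$ appear in \cite{yue,mezo}, and Akiyama~\cite{aki} needs only a pointwise bound on the trace norm.

The closest work is that of Peng, Tang, and Jia~\cite{ptj}. They study unconstrained problems under a one-sided bound $\nabla^2f\preceq H$, which is weaker than our two-sided bound. For $ET\le d$, they show that the randomized complexity is $\Theta(ET)$ and the deterministic complexity is $d\min\{T,\sqrt{ET}\}$ up to a logarithmic factor. Their $O(ET)$ upper bound holds for all $T\ge1$ and under a pointwise trace condition. Their deterministic method, adapted from Cosson et al.~\cite{cosson}, grows a subspace, steps within it, and restarts when it is full. We also grow and restart subspaces. In our setting, however, projection onto $K$ takes steps out of the subspace, so the drift of the unmeasured part of the gradient must be controlled.

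Constrained problems have been treated with sketched gradients \cite{sega}, random subspaces \cite{nozawa}, and interpolation models \cite{hough}. We know of no earlier matching bounds for the classes in Table~\ref{tab} under general convex constraints.

Several of our tools are borrowed. The update of the subspaces imitates move-to-front and paging rules \cite{st}. Lemma~\ref{lem:det} is a determinant argument of the kind used for linear bandits \cite{aps} and greedy reduced bases \cite{dpw}. Our hard functions use monotone gates as in Carmon et al.~\cite{carmon}. Long hard instances in logarithmic dimension are known for unconstrained problems; see, for example, \cite{wu}. Lemma~\ref{lem:key} is a wiretap code \cite{wyner}, proved by the strong soft-covering argument of Goldfeld, Cuff, and Permuter~\cite{gcp}. The new step in the lower bound is to let the feasible set decode this code, so that decoding uses none of the curvature of $f$.

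\section{Preliminaries}
We write $P_W$ for the orthogonal projector onto a subspace $W$ and $\Pi_K$ for the projection onto $K$. The letters $c$ and $C$ denote positive absolute constants. Our first lemma shows that one query suffices to test a step computed from a possibly stale gradient estimate.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:f} hold. For $x\in K$ and $g\in\R^d$, put $x_+=\Pi_K(x-g/L)$ and $v=x_+-x$. Call the step \emph{acceptable} if
\begin{equation}\label{eq:accept}
\|v\|\ge\frac{\eps}{4L}\qquad\text{and}\qquad\ip{\nabla f(x)}{v}\le-\frac34L\|v\|^2 .
\end{equation}
An acceptable step decreases $f$ by at least $\eps\|v\|/16$. If the step is not acceptable and $\|g-\nabla f(x)\|\le\eps/16$, then $x_+$ is $\eps$-stationary.
\end{lemma}

\begin{proof}
The gradient is $L$-Lipschitz on $K$, so an acceptable step decreases $f$ by at least $L\|v\|^2/4\ge\eps\|v\|/16$.

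The definition of $x_+$ gives $-g-Lv\in N_K(x_+)$, and hence $\ip gv\le-L\|v\|^2$. If $\|g-\nabla f(x)\|\le\eps/16$, the first condition in \eqref{eq:accept} therefore implies the second. A step that is not acceptable then has $\|v\|<\eps/(4L)$, and
\[
\omega(x_+)\le\|\nabla f(x_+)-g-Lv\|\le2L\|v\|+\eps/16<\eps.\qedhere
\]
\end{proof}

The second lemma bounds how often the gradient can move in a new direction. Let $\bar a_n:=(a_1\cdots a_n)^{1/n}$. This sequence is nonincreasing, and Carleman's inequality gives $\sum_n\bar a_n\le e\tr A$.

\begin{lemma}\label{lem:det}
Let $s_1,\dots,s_n$ be orthonormal. Let $y_1,\dots,y_n$ satisfy $|\ip{s}{y_i}|\le\ell_i\|As\|$ for all $s$. Suppose that $\ip{s_i}{y_i}\ge\eta>0$ for all $i$ and that $\ip{s_{i'}}{y_i}=0$ whenever $i'>i$. Then $n\le(\bar a_n/\eta)\sum_i\ell_i$.
\end{lemma}

\begin{proof}
The bound on $y_i$ says that $y_i=Aw_i$ for some $w_i$ with $\|w_i\|\le\ell_i$. Let $S$ and $W$ have columns $s_i$ and $w_i$. The matrix $S^\top AW$ is triangular, and $A$ multiplies $n$-dimensional volumes by at most $a_1\cdots a_n$. Hence
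\[
\eta^n\le\det(S^\top AW)\le\bar a_n^{\,n}\prod_i\ell_i\le\Bigl(\frac{\bar a_n}{n}\sum_i\ell_i\Bigr)^n.\qedhere
\]
\end{proof}

\section{A Deterministic Method That Learns Nested Subspaces}\label{sec:method}
The method keeps using its gradient estimate for as long as the steps are acceptable. When a step fails, it searches for the error in a sequence of growing subspaces. As soon as it finds a significant error, it adds that direction to all the smaller subspaces.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1: Projected Gradient Method with Learned Nested Subspaces}

\smallskip
\textbf{(Inputs)} $K$, $x_0$, $L$, $\eps$.

\textbf{(Initializations)} $J=\lceil\log_4d\rceil$, $\eta=\eps/(32\sqrt J)$, $V_0=\dots=V_{J-1}=\{0\}$, $V_J=\R^d$, $x=x_0$, $g=\nabla f(x_0)$.
\begin{enumerate}
\item \textbf{(Try the estimate)} Put $x_+=\Pi_K(x-g/L)$. If \eqref{eq:accept} holds, set $x\gets x_+$ and repeat Step 1.
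\item \textbf{(Scan)} For $j=1,\dots,J$:
\begin{enumerate}
\item Let $W_j=V_j\cap V_{j-1}^\perp$. Compute $z=P_{W_j}(\nabla f(x)-g)$ with $\dim W_j$ queries, and set $g\gets g+z$.
\item If $\|z\|\ge\eta$, declare a \emph{miss at level $j$} and do the following. Set $V_i\gets V_i+\operatorname{span}\{z\}$ for $1\le i<j$. If some of these $V_i$ is \emph{full}, meaning $\dim V_i=4^i$, take the largest such $i$ and reset $V_1,\dots,V_i$ to $\{0\}$. Go to Step 1.
\end{enumerate}
\item \textbf{(Stop)} If the scan found no miss, return $x_+$.
\end{enumerate}
\end{minipage}}
\medskip

The subspaces remain nested, and $\dim V_j\le4^j$. A scan that ends at level $j$ thus costs at most $4^j$ queries.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:f}, Algorithm 1 queries only points of $K$. It returns an $\eps$-stationary point after
\[
O\Bigl(T+\Lambda\,d\kappa+\sqrt{\log d}\,\sum_{i=1}^dt_i\Bigr)
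\]
queries.
\end{theorem}

\begin{proof}
The spaces $W_j$ form an orthogonal decomposition of $\R^d$. If a scan finds no miss, the estimate used to compute $x_+$ had error at most $\eta\sqrt J=\eps/32$. Lemma~\ref{lem:step} then shows that $x_+$ is $\eps$-stationary. The same lemma shows that there are at most $64T$ accepted steps and that their total length is $\ell\le16\Delta/\eps$. In particular,
\begin{equation}\label{eq:length}
\ell/\eta\le512\sqrt J\,\Delta/\eps^2 .
\end{equation}
It remains to bound the cost of the misses. We do so for an arbitrary finite initial part of the run, which also proves termination. Let $M_j$ be the number of misses at levels $j$ and above, with $M_{J+1}=0$.

\emph{An invariant.} Let $x^{(j)}$ be the iterate at the latest scan that reached level $j$, or $x_0$ if there has been none. Between scans,
\[
P_{W_j}g=P_{W_j}\nabla f(x^{(j)})\qquad(1\le j\le J).
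\]
Indeed, a scan that ends at level $j$ makes $g$ exact on $V_j$. It leaves $V_j,\dots,V_J$ and the component of $g$ orthogonal to $V_j$ unchanged.

A miss at level $j$ therefore has $z=P_{W_j}y$, where $y=\nabla f(x)-\nabla f(x^{(j)})$. Assign to this miss the length of the path of iterates from $x^{(j)}$ to $x$. For fixed $j$ these pieces of the path do not overlap, so their lengths sum to at most $\ell$. Each has length at least $\eta/a_1$, which gives
\begin{equation}\label{eq:one}
M_1\le M_2+a_1\ell/\eta .
\end{equation}

\emph{Epochs.} Fix $j\ge2$. Split the run into epochs, ending an epoch whenever $V_{j-1}$ is reset. Within an epoch, $W_j$ changes as follows.
\begin{itemize}
\item A miss below level $j$ changes neither $V_{j-1}$ nor $V_j$.
\item A miss above level $j$ adds the same vector $z\perp V_j$ to both, so it leaves $W_j$ unchanged.
\item A miss at level $j$ replaces $W_j$ by $W_j\cap z^\perp$.
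\end{itemize}
Suppose an epoch has $n\ge1$ misses at level $j$, with vectors $z_i,y_i$ and assigned lengths $\ell_i$. Put $s_i=z_i/\|z_i\|$. These vectors are orthonormal, and $\ip{s_i}{y_i}=\|z_i\|\ge\eta$. For $i'>i$, the vector $s_{i'}$ lies in the space $W_j$ used at the $i$th miss, so $\ip{s_{i'}}{y_i}=\ip{s_{i'}}{z_i}=0$. Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:epoch}
n\le(\bar a_n/\eta)\sum_{i=1}^n\ell_i .
\end{equation}

By \eqref{eq:length} and \eqref{eq:epoch}, $n\le512\sqrt J(t_1\cdots t_n)^{1/n}$. We have $t_i\le T$ for all $i$ and $t_i\le2\kappa$ for $i>\kappa$. If $n\ge\kappa(1+\log T)$, it follows that $(t_1\cdots t_n)^{1/n}\le2\kappa T^{\kappa/n}\le2e\kappa$. Thus every epoch has $n\le n_{\max}$, where $n_{\max}=O(\Lambda\kappa)$.

\emph{Counting misses.} Put $n_j=4^{j-1}/2$. We divide the misses at level $j$ into four groups according to their epoch.
\begin{enumerate}
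\item Epochs with $n\ge n_j$ contribute at most $\bar a_{n_j}\ell/\eta$ misses in total, by \eqref{eq:epoch}.
\item An epoch with $n<n_j$ that ends with $V_{j-1}$ full contains $4^{j-1}$ misses at levels $j$ and above. More than half of them are above level $j$. These epochs contribute at most $M_{j+1}$ misses.
\item Every other completed epoch has $n<n_j$ and ends because some $V_i$ with $i\ge j$ is full. The space $V_i$ fills at most $M_{i+1}/4^i\le M_{j+1}/4^i$ times. These epochs contribute at most $n_j\sum_{i\ge j}M_{j+1}/4^i\le M_{j+1}$ misses.
\item The unfinished epoch contributes at most $n_{\max}$ misses.
\end{enumerate}
Adding the misses above level $j$, we obtain
\begin{equation}\label{eq:rec}
M_j\le3M_{j+1}+\bar a_{n_j}\ell/\eta+n_{\max}\qquad(2\le j\le J).
\end{equation}
Multiply \eqref{eq:one} by $4$ and \eqref{eq:rec} by $4^j$, and sum. The terms in $M_{j+1}$ total at most $\frac34\sum_j4^jM_j$, so
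\[
\frac14\sum_{j=1}^J4^jM_j\le\frac\ell\eta\Bigl(4a_1+\sum_{j=2}^J4^j\bar a_{n_j}\Bigr)+O(d\,n_{\max}).
\]
Finally, $4^j\bar a_{n_j}=8n_j\bar a_{n_j}\le16\sum_{n_j/2<n\le n_j}\bar a_n$, and these ranges of $n$ are disjoint. By Carleman's inequality, the bracket is $O(\tr A)$. With \eqref{eq:length}, the misses cost $O(\sqrt J\sum_it_i+\Lambda d\kappa)$ queries. The initial gradient, the last scan, and the tests in Step 1 add at most $2d+64T+M_1+1$.
\end{proof}

\subsection{Understanding Theorem~\ref{thm:upper}}\label{sec:understand}
The term $d\kappa$ is the cost of locating about $\kappa$ directions in $\R^d$. The term $\sum_it_i$ is the cost of measuring each direction again as its derivative drifts.

We now define the classes in Table~\ref{tab}. Each consists of $C^2$ functions with an $L$-Lipschitz gradient on $\R^d$ and with $f(x_0)-\inf_Kf\le\Delta$.
\begin{enumerate}
\item[(a)] \emph{Effective dimension $r$.} Here $f(x)=f(P_Wx)$ for some subspace $W$ of dimension $r$. We may take $A=LP_W$. Then $\kappa=\min\{r,\lfloor T\rfloor\}$ and $\sum_it_i=rT$.
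\item[(b)] \emph{Curvature trace $E\in[1,d]$.} Here $-H\preceq\nabla^2f(x)\preceq H$ for all $x$, where $0\preceq H\preceq LI$ and $\tr H\le LE$. Polarization gives $|s^\top\nabla^2f(x)h|\le\|H^{1/2}s\|\,\|H^{1/2}h\|$, so we may take $A=(LH)^{1/2}$. Then $t_i\le T\min\{1,\sqrt{E/i}\}$. It follows that $\kappa\le\min\{T,(ET^2)^{1/3}\}$, and Cauchy--Schwarz gives $\sum_it_i\le\sqrt{dE}\,T$.
\item[(c)] \emph{Pointwise rank $r$.} Here $\operatorname{rank}\nabla^2f(x)\le r$ for all $x$. We take $A=LI$, so that $\kappa\le T$ and $\sum_it_i=dT$.
\end{enumerate}
In each case, Algorithm 1 attains the last column of Table~\ref{tab} within a factor $O(\Lambda)$.

\section{Lower Bounds for All Randomized Methods}\label{sec:lower}
All of our lower bounds, apart from an elementary one, come from the following family of problems.

\begin{theorem}\label{thm:core}
There are absolute constants $C_0\ge2$ and $c_0>0$ with the following property. Let $k\ge3$ and $m$ be integers with $C_0\log^2(km)\le m\le d$. Let $\sigma\ge1$, and put $\mu=C_0(k\log k)\eps^2/\Delta$. Then there are a polytope $K\subset\R^d$, a point $x_0\in K$, and a family of $C^\infty$ functions with $f(x_0)-\inf_Kf\le\Delta$ such that the following hold.
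\begin{enumerate}
\item[(i)] Each $f$ depends only on the projection of $x$ onto an orthogonal sum $Y\oplus U$, which may vary with $f$. Here $\dim Y\le C_0\log^2(km)$, $\dim U\le k$, and $\dim(Y\oplus U)\le m$.
\item[(ii)] At every point of $\R^d$, $\pm\nabla^2f\preceq\mu(\sigma P_Y+\sigma^{-1}P_U)$ and $\operatorname{rank}\nabla^2f\le C_0\log^2(km)$.
\item[(iii)] Every randomized method for this family needs at least $c_0km/\log^2k$ queries.
\end{enumerate}
\end{theorem}

The function is built from about $k$ locks. Each lock opens when a few coordinates in $Y$ are set near a secret password. The gradient does not point toward the password. Instead it shows a long vector, the key, and maximizing the corresponding linear function over $K$ leads to a vertex whose $Y$-coordinates spell the password. The next lemma, proved in Appendix~\ref{app:key}, supplies keys that reveal almost nothing until a constant fraction of their dimensions has been measured.

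\begin{lemma}\label{lem:key}
There is $c_1\in(0,1/4)$ such that the following holds for all sufficiently large $n$. Let $\mathcal P$ be a set with $|\mathcal P|\le e^{n/500}$, and let $M=\lceil e^{n/400}\rceil$. Then there are codewords $q_{p,i}\in\{\pm1\}^n$, for $p\in\mathcal P$ and $1\le i\le M$, with the properties below. For any fixed $p$, draw $i$ uniformly and $\xi\sim\mathcal N(0,I_n)$ independently, and put $\gamma=(q_{p,i}+\xi)/\sqrt n$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-c_1n}$, we have $\|\gamma\|\le3$ and $\ip{\gamma}{q_{p,i}-q_{p',i'}}\ge\sqrt n/2$ for all $(p',i')\ne(p,i)$.
\item[(b)] Fix a deterministic adaptive procedure that makes at most $c_1n$ exact linear measurements of $\gamma$. The law of its replies is within total variation distance $e^{-c_1n}$ of a law that does not depend on $p$.
\end{enumerate}
\end{lemma}

\subsection{The hard problem}
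After decreasing $k$ by at most a factor of two, assume $k=2^{N+1}-1$. Take a complete binary tree with $k$ nodes, with leaves at level $0$ and root at level $N$. A node $v$ at level $l$ has \emph{width} $w_v=2^l$. If $l\ge1$, its left and right children are denoted $v0$ and $v1$.

\paragraph{The feasible set.}
Put $b=\lceil\log_2(100k^3m)\rceil$ and $n=\lfloor m/(2N+1)\rfloor-b$. By taking $C_0$ large, we ensure that $n\ge m/(4N+2)$ and that $n$ exceeds any required constant multiple of $\log(km)$.

By a volume argument, the unit ball of $\R^b$ contains a set $\mathcal P$ of $100k^3m$ points at mutual distance at least $1/2$. Partition it into sets $\mathcal P_v$ of size $100k^2m$, one for each node. With the codewords of Lemma~\ref{lem:key}, define
\[
\mathcal C=\operatorname{conv}\{(q_{p,i}/\sqrt n,\ p)\}\subset\R^n\times\R^b .
\]
Its diameter is less than $3$.

The variables form $2N+1$ \emph{registers}, each a copy of $\R^n\times\R^b$. The root has its own register. At each lower level, all left children share one register and all right children share another. We write $(u_v,y_v)$ for the register used by $v$. The set $K$ constrains each register at level $l$ to lie in $2^l\mathcal C$ and sets any unused coordinates of $\R^d$ to zero. Fix any $x_0\in K$.

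\paragraph{The objective.}
Independently for each node $v$, draw a \emph{password} $p_v$ uniformly from $\mathcal P_v$. Then draw its codeword $q_v$ and \emph{key} $\gamma_v$ as in Lemma~\ref{lem:key}. Call the draw \emph{good} if Lemma~\ref{lem:key}(a) holds at every node. This has probability at least $0.99$.

Fix $C^\infty$ functions $\theta,\phi,\psi$ on $\R$ as follows.
\begin{itemize}
\item $\theta$ is nonincreasing. It equals $1$ exactly on $(-\infty,1/8]$ and $0$ exactly on $[1/6,\infty)$.
\item $\phi$ is nonincreasing. It equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$, and $-\rho\phi'(\rho)\ge1$ on $[1/8,1/6]$.
\item $\psi$ has compact support, and $\psi(t)=t$ on $[-4,4]$.
\end{itemize}
For each node, define
\[
\rho_v=\Bigl\|\frac{y_v}{w_v}-p_v\Bigr\|,\qquad\theta_v=\theta(\rho_v),\qquad\phi_v=\phi(\rho_v),\qquad
\pi_v=3w_v+\sigma w_v\,\psi\Bigl(\frac{\ip{\gamma_v}{u_v}}{\sigma w_v}\Bigr).
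\]
A point \emph{hits} $v$ if $\rho_v<1/4$. Put $\Gamma_v=1$ for a leaf and $\Gamma_v=\theta_{v0}\theta_{v1}$ otherwise. Let $D_l=7(l+1)2^l$. Define $G_v=-\pi_v$ for a leaf. For a node at level $l\ge1$, define
\begin{equation}\label{eq:G}
G_v=(1-\theta_{v0})\,G_{v0}+\theta_{v0}\,(G_{v1}-D_{l-1})-\Gamma_v\pi_v-w_v\phi_{v0}.
\end{equation}
Before rescaling, the objective is $f=G_{\rm root}$.

In words, opening the lock of the left child switches from the left subproblem to the right one. Opening the locks of both children reveals the key of the parent. The last term of \eqref{eq:G} prevents stationary points during the switch.

For a good draw and $x\in K$, we have $\pi_v=3w_v+\ip{\gamma_v}{u_v}\in[0,6w_v]$. Since $D_l=2D_{l-1}+7\cdot2^l$, induction gives
\begin{equation}\label{eq:range}
-D_l\le G_v\le0\quad\text{on $K$, for every node $v$ at level $l$.}
\end{equation}
Let $Y$ be the span of all $y$-coordinates. Let $U$ be the span of the keys, each placed in its node's register. The following bound is proved in Appendix~\ref{app:curv}.

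\begin{lemma}\label{lem:curv}
For a good draw, $\pm\nabla^2f\preceq C(\sigma P_Y+\sigma^{-1}P_U)$ on $\R^d$.
\end{lemma}

\subsection{Every stationary point opens the last lock}

\begin{lemma}\label{lem:slope}
For a good draw, every $x\in K$ that does not hit the root has $\omega(x)\ge1/6$.
\end{lemma}

\begin{proof}
Walk down from the root. Stop at the current node $v$ if $\Gamma_v=1$, or if $v$ is a left child with $\theta_v>0$. Otherwise move to $v0$ if $\theta_{v0}<1$, and to $v1$ if not. The walk stops at a leaf at the latest, and every node visited has $\theta_v<1$.

Let $v$ be the final node. Let $h$ be the displacement that moves its register to $w_v(q_v/\sqrt n,p_v)$ and leaves the other registers fixed. Then $x+h\in K$, and $h\ne0$ because $\rho_v>1/8$. Primes will denote derivatives along $h$ at $x$. Since $\rho_v'=-\rho_v$, we have $\theta_v'\ge0$ and $\phi_v'\ge0$.

Write $(u_v,y_v)/w_v$ as a convex combination of the points that define $\mathcal C$. Let $\alpha$ be the total weight on points other than $(q_v/\sqrt n,p_v)$. Then $\|h\|\le3\alpha w_v$, and Lemma~\ref{lem:key}(a) gives
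\[
\pi_v'\ge\alpha w_v/2\ge\|h\|/6 .
\]
The only factor in $G_v$ that involves this register is $\pi_v$. Hence $G_v'=-\Gamma_v\pi_v'\le0$.

We claim that $f'\le-\|h\|/6$. If $v$ is the root, then $\Gamma_v=1$ and the claim holds. Otherwise, let $o$ be the parent of $v$. At each proper ancestor of $o$, formula \eqref{eq:G} gives coefficient $1$ to the child on the walk and coefficient $0$ to the other child. Neither these coefficients nor the remaining terms involve the register of $v$. Therefore $f'=G_o'$. The function attached to the sibling of $v$ does not involve this register either.

If $v$ is a right child, then $\theta_{o0}=1$ and $\Gamma_v=1$. So $G_o'=-\pi_v'-\theta_v'\pi_o\le-\|h\|/6$.

If $v$ is a left child at level $l$, then
\[
G_o'=(1-\theta_v)G_v'+\theta_v'\,(G_{o1}-D_l-G_v-\theta_{o1}\pi_o)-w_o\phi_v' .
\]
All three terms are nonpositive, the middle one by \eqref{eq:range}. If $\theta_v=0$, then $\Gamma_v=1$, and the first term is at most $-\|h\|/6$. If $\theta_v>0$, then $\rho_v\in(1/8,1/6)$, so $\phi_v'\ge1$. The last term is then at most $-2w_v\le-\|h\|/6$.

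This proves the claim. Every $\nu\in N_K(x)$ has $\ip\nu h\le0$, so $\|\nabla f(x)+\nu\|\ge1/6$.
\end{proof}

\subsection{The last lock requires every key}
Expanding \eqref{eq:G} gives
\begin{equation}\label{eq:expand}
f=f_Y-\sum_v\beta_v\Gamma_v\pi_v .
\end{equation}
Here $f_Y$ depends only on the $y$-coordinates and the passwords. The weight $\beta_v$ is the product of the coefficients, $1-\theta_{o0}$ or $\theta_{o0}$, along the path from the root to $v$.

Call $v$ \emph{exposed} at $x$ if $\beta_v\Gamma_v\ne0$ there. All derivatives of $\theta$ vanish wherever $\theta\in\{0,1\}$. A node that is not exposed therefore contributes nothing to the sum in \eqref{eq:expand} or to its derivatives at $x$.

At most $2N+1$ nodes are exposed at any $x\in\R^d$. To see this, note that the left children at one level share a register and have separated passwords. At most one of them has $\theta>0$. So at most $N$ internal nodes have $\Gamma_v\ne0$, and at most $N$ nodes pass positive weight to both children. The second fact leaves at most $N+1$ leaves with $\beta_v\ne0$. In particular,
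\begin{equation}\label{eq:rank}
\operatorname{rank}\nabla^2f(x)\le\dim Y+2N+1=(2N+1)(b+1).
\end{equation}

\begin{lemma}\label{lem:info}
Let $n_1=\lfloor c_1n\rfloor$. A deterministic method that makes $Q$ queries, with $Q+1\le kn_1/(4N+2)$, returns a point that hits the root with probability at most $0.02$.
\end{lemma}

\begin{proof}
Treat the output as one more query. Given the passwords, a reply is determined by two linear measurements of each exposed key: one with the query point and one with the query direction. Charge these two measurements to that key. The total charge is at most $(4N+2)(Q+1)\le kn_1$.

Let $B_v$ be the event that some query hits $v$ when the earlier queries have charged at most $n_1$ measurements to $\gamma_v$. We bound its probability conditionally on the data of all other nodes.

Consider a reference run of the method on the function obtained by replacing $\theta_v$ and $\phi_v$ by zero. Stop it just before answering a query that would raise the charge to $\gamma_v$ above $n_1$. List all its query points, including that last one. This procedure makes at most $n_1$ linear measurements of $\gamma_v$ and has no other access to $p_v$. The real and reference runs agree up to and including the choice of the first point that hits $v$. On $B_v$, some listed point therefore hits $v$.

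The list has at most $Q+1\le km$ points. Each of them hits $v$ for at most one value of $p_v\in\mathcal P_v$. Lemma~\ref{lem:key}(b) gives
\[
\Pr(B_v)\le\frac{km}{100k^2m}+e^{-c_1n}.
\]
Hence, with probability at least $0.98$, no event $B_v$ occurs.

Suppose that none occurs and that the root is hit. Any node that is hit has been charged more than $n_1$ measurements, so it was exposed at some query. If the node is internal, that query had $\Gamma_v>0$ and so hit both children. By induction down the tree, every node is charged more than $n_1$ measurements. This contradicts the bound on the total charge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Put $\lambda=\Delta/(12\eps D_N)$. Replace $f$ by $12\eps\lambda f(\cdot/\lambda)$, $K$ by $\lambda K$, and $x_0$ by $\lambda x_0$. The family consists of the functions that come from good draws.

By \eqref{eq:range}, the gap is at most $\Delta$. Hessians are multiplied by $144D_N\eps^2/\Delta=O(k\log k)\,\eps^2/\Delta$. Thus (i) and (ii) follow from the construction, Lemma~\ref{lem:curv}, and \eqref{eq:rank}.

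Gradients are multiplied by $12\eps$. By Lemma~\ref{lem:slope}, a feasible output that does not hit the root has $\omega\ge2\eps$. With the budget of Lemma~\ref{lem:info}, the draw is good and the method fails with probability at least $0.97$. Averaging over the seed extends this to randomized methods. Some member of the family then makes the method fail with probability at least $0.97$. Since $kn_1/(4N+2)\ge c\,km/\log^2k$, this proves (iii).
\end{proof}

\subsection{Matching the upper bound}
Put $r_0=\lceil C_0\Lambda^2\rceil$. For small parameters we use the following elementary bound. Its functions belong to every class considered here.

\begin{lemma}\label{lem:linear}
For $d\ge C$, every randomized method needs at least $d/8$ queries for linear functions on a Euclidean ball.
\end{lemma}

\begin{proof}
Let $K$ be the ball of radius $\Delta/(8\eps)$ about $x_0=0$, and let $f(x)=4\eps\ip\gamma x$ with $\gamma\sim\mathcal N(0,I/d)$. After at most $d/8$ queries, the query points, the directions, and the output $\hat x$ span a space $W$ of dimension at most $d/2$. Given the replies and the seed, $P_{W^\perp}\gamma$ is a centered Gaussian vector with covariance $P_{W^\perp}/d$. With probability at least $0.9$, therefore, $\|P_{W^\perp}\gamma\|\ge1/2$ and $\|\gamma\|\le2$. In that case the gap is at most $\Delta$, and $N_K(\hat x)\subseteq W$ gives $\omega(\hat x)\ge2\eps$.
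\end{proof}

\begin{theorem}\label{thm:spectrum}
Let $T\ge C$ and $d\ge C\Lambda^2$ for a sufficiently large absolute constant $C$. Fix $L\ge a_1\ge\dots\ge a_d\ge0$. There are a compact convex set $K$ and a point $x_0\in K$ for which every randomized method needs
\[
\Omega\Bigl(\Lambda^{-4}\Bigl(d\kappa+\sum_{i>r_0}t_i\Bigr)\Bigr)
\]
queries on the functions that satisfy Assumption~\ref{ass:f} for some $A$ with these eigenvalues.
\end{theorem}

\begin{proof}
It suffices to prove the bound for each of the two terms. We use Theorem~\ref{thm:core} with $\sigma=1$. If $\dim(Y\oplus U)\le r$ and $\mu\le a_r$, then its functions satisfy Assumption~\ref{ass:f}: choose the first $r$ eigenvectors of $A$ so that their span contains $Y\oplus U$. In both applications below, $k\le T$, so $\log(km)\le\Lambda$.

For the first term, take $m=d$ and $k=\lfloor\kappa/(C_0\Lambda)\rfloor$. If $k<3$ or $\kappa<2r_0$, then $\kappa=O(\Lambda^2)$ and Lemma~\ref{lem:linear} suffices. Otherwise $\dim(Y\oplus U)\le r_0+k\le\kappa$ and $\mu\le\kappa\eps^2/\Delta\le a_\kappa$. Theorem~\ref{thm:core} gives $\Omega(d\kappa/\Lambda^3)$.

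For the second term, choose $m\in(r_0,d]$ to maximize $mt_m$. Then
\[
\sum_{i>r_0}t_i\le mt_m\sum_{r_0<i\le d}\frac1i\le\Lambda mt_m .
\]
Take $k=\lfloor t_m/(C_0\Lambda)\rfloor$. If $k<3$, then $mt_m=O(\Lambda d)$ and Lemma~\ref{lem:linear} suffices. Otherwise $\dim(Y\oplus U)\le m$ and $\mu\le a_m$. Theorem~\ref{thm:core} gives $\Omega(mt_m/\Lambda^3)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $T\ge C$ and $d\ge C\Lambda^2$ for a sufficiently large absolute constant $C$. Let $C\Lambda^2\le r\le d$ and $1\le E\le d$. For the classes (a), (b), and (c) of Section~\ref{sec:understand}, define respectively
\[
Q_*=d\min\{r,T\}+rT,\qquad Q_*=\min\{dT,\ dE^{1/3}T^{2/3}+\sqrt{dE}\,T\},\qquad Q_*=dT .
\]
In each class, Algorithm 1 uses $O(\Lambda Q_*)$ queries for every closed convex $K$. For some compact convex $K$, every randomized method needs $\Omega(Q_*/\Lambda^5)$ queries.
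\end{theorem}

\begin{proof}
The upper bounds were derived in Section~\ref{sec:understand}.

\emph{Class (a).} Apply Theorem~\ref{thm:spectrum} with $a_i=L$ for $i\le r$ and $a_i=0$ otherwise. The functions used in its proof have effective dimension at most $r$. Since $r\ge2r_0$, we have $\sum_{i>r_0}t_i\ge rT/2$.

\emph{Class (b).} Put
\[
k_*=\min\bigl\{T,\ \max\{(ET^2)^{1/3},\ T\sqrt{E/d}\}\bigr\}.
\]
Then $Q_*\le2dk_*$ and $k_*^2\min\{k_*,d\}\le ET^2$. Take $m=d$ and $k=\lfloor ck_*/\Lambda^3\rfloor$ for a small constant $c$. If $k<3$, Lemma~\ref{lem:linear} suffices. Otherwise
\[
\mu\le cC_0\,\frac{Lk_*}{T\Lambda^2},
\]
so $\sigma:=L/(2r_0\mu)$ is at least $1$. The matrix $H=\mu(\sigma P_Y+\sigma^{-1}P_U)$ satisfies $H\preceq LI$. For small $c$, it also satisfies
\[
\tr H\le\frac L2+\frac{2r_0\mu^2}{L}\min\{k,d\}\le\frac L2+\frac L2\cdot\frac{k_*^2\min\{k_*,d\}}{T^2}\le LE .
\]
Theorem~\ref{thm:core} gives $\Omega(dk_*/\Lambda^5)$.

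\emph{Class (c).} Take $m=d$, $\sigma=1$, and $k=\lfloor T/(C_0\Lambda)\rfloor$. If $k<3$, Lemma~\ref{lem:linear} suffices. Otherwise $\mu\le L$, and every Hessian has rank at most $r_0\le r$. Theorem~\ref{thm:core} gives $\Omega(dT/\Lambda^3)$.
\end{proof}

\section{Practical Considerations}\label{sec:practical}

\subsection{Using function values only}
The lower bounds apply in particular to derivative-free methods. The upper bound also carries over if $\Delta$ is known, $\nabla f$ is $L$-Lipschitz on $\R^d$, and $f$ may be evaluated slightly outside $K$.

Put $\zeta=\min\{\eta/4,\eps/(8T)\}$. Compute each derivative along a unit vector by a forward difference with error at most $\zeta/\sqrt d$. A scan uses orthonormal directions, so its replies are exact for some vector within $\zeta$ of the gradient. Each vector $y_i$ in the proof of Theorem~\ref{thm:upper} thus changes by at most $2\zeta<\eta$.

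A miss therefore still requires an accepted step since the previous scan of its level. This gives $\ell_i\ge\eps/(4L)$, and hence $2\zeta\le\ell_i\eps^2/\Delta$. The count of misses now applies with $A$ replaced by $2(A+\eps^2I/\Delta)$. This replaces $t_i$ by $2t_i+2$ and changes the bound by a constant factor. The error in the test \eqref{eq:accept} is at most $\zeta\|v\|$, and $\eps/32+2\zeta\le\eps/16$. So the output remains $\eps$-stationary, and an accepted step still decreases $f$ by at least $\eps\|v\|/32$.

\subsection{Simple feasible sets}
When the objective cannot be evaluated outside $K$, part of the lower bound needs no code.

\begin{corollary}\label{cor:balls}
For methods that query only points of $K$, Theorem~\ref{thm:spectrum} and the lower bound for class (a) hold with $K$ a product of $O(\Lambda)$ Euclidean balls.
\end{corollary}

\begin{proof}
Modify the construction as follows. Take $\sigma=1$, drop the $y$-coordinates, and let $\mathcal C$ be the unit ball of $\R^n$. Put any unused coordinates in one further ball. Draw each $\gamma_v$ uniformly from the unit sphere, and set $\rho_v=1-\ip{\gamma_v}{u_v}/w_v$. The proofs of \eqref{eq:range} and Lemma~\ref{lem:curv} are unchanged, now with $Y=\{0\}$.

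In Lemma~\ref{lem:slope}, move the register to $w_v\gamma_v$. Again $\rho_v'=-\rho_v$. Also $\|h\|\le w_v\sqrt{2\rho_v}\le2w_v$. Since $\rho_v>1/8$, we get $\pi_v'=w_v\rho_v\ge\|h\|/4$. The rest of that proof applies.

For Lemma~\ref{lem:info}, all pairs of keys have inner product at most $1/8$, except with probability $k^2e^{-cn}$. A feasible point then hits at most one node per register, so it exposes at most $2N+1$ nodes.

It remains to bound the probability of $B_v$, counting only feasible points. The reference run sees $\gamma_v$ only through at most $n_1\le n/4$ linear measurements. Fix a position in its list, and measure $\gamma_v$ also along the register of that point. If the point is feasible and hits $v$, the projection of $\gamma_v$ onto the span of these measurements has norm above $3/4$. By rotational invariance, adaptive orthonormal measurements of $\gamma_v$ have the same law as its first coordinates. This event therefore has probability at most $e^{-cn}$. Hence $\Pr(B_v)\le km\,e^{-cn}$, and the remaining arguments apply as before.
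\end{proof}

\section{Conclusions and Future Work}
For three models of low-dimensional structure, and in the parameter ranges of Theorem~\ref{thm:main}, we have determined the worst-case query complexity under convex constraints up to logarithmic factors. A single deterministic rule for learning subspaces attains all three bounds. The advantage that random sketches have without constraints does not survive in this setting.

Several questions remain. We have not optimized the logarithmic factors, and we do not know the complexity when the effective dimension is below order $\Lambda^2$. The lower bound for class (b) relies on a complicated polytope, so a ball or a box may allow a smaller cost than $\sqrt{dE}\,T$. Our hard functions are nonconvex, and the convex case is left open. Finally, we count only queries. A direct implementation of Algorithm 1 stores up to order $d^2$ numbers, and we have not tested it numerically.

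\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Draw the codewords independently and uniformly from $\{\pm1\}^n$. For large $n$, there are at most $e^{n/200}$ of them. We show that each of (a) and (b) holds for this random code with probability tending to one.

(a) By Hoeffding's inequality, all pairs of codewords have inner product at most $n/4$, except with probability $e^{n/100-n/32}$. Fix such a code. Except with probability $2e^{n/200-n/128}+e^{-n/2}$ over $\xi$, we have $\|\xi\|\le2\sqrt n$ and $|\ip\xi q|\le n/8$ for every codeword $q$. In that case $\|\gamma\|\le3$, and
\[
\sqrt n\,\ip{\gamma}{q_{p,i}-q_{p',i'}}\ge n-\frac n4-\frac{2n}8=\frac n2 .
\]

(b) Let $n_1=\lfloor c_1n\rfloor$. For $B\in\R^{n_1\times n}$ and $z\in\R^{n_1}$, put
\[
Z_p(B,z)=\frac1M\sum_{i=1}^Me^{-\|z-Bq_{p,i}\|^2/2},\qquad Z(B,z)=\mathbb E_q\,e^{-\|z-Bq\|^2/2},
\]
where $q$ is uniform on $\{\pm1\}^n$. Both functions are $1$-Lipschitz in $z$ and $\sqrt n$-Lipschitz in $B$ for the Frobenius norm.

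Let $\delta=e^{-n/1000}$. The set $\{\|B\|_F\le\sqrt n,\ \|z\|\le3\sqrt n\}$ has a $\delta/(8\sqrt n)$-net of size $e^{O(n^3)}$. For each net point and each $p$, Hoeffding's inequality gives
\[
\Pr(|Z_p-Z|>\delta/2)\le2e^{-M\delta^2/2}\le2\exp(-e^{n/2000}/2).
\]
By a union bound, with probability tending to one, $|Z_p-Z|\le\delta$ on the whole set and for every $p$. Fix such a code.

Now take any adaptive procedure. By Gram--Schmidt and padding, we may assume that it measures $\sqrt n\,\gamma$ along exactly $n_1$ orthonormal vectors. Let $B(z)$ have as rows the vectors it chooses when the replies are $z$. Each row depends only on earlier replies. Given the codeword, the noise in each reply is standard normal and independent of the past. The replies therefore have density
\[
(2\pi)^{-n_1/2}Z_p(B(z),z).
\]
If the codeword is replaced by a uniform sign vector, the density becomes $(2\pi)^{-n_1/2}Z(B(z),z)$, which does not depend on $p$.

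Under both laws, $\|z\|\le\sqrt n+\|\xi\|$, so $\|z\|>3\sqrt n$ has probability at most $e^{-n/2}$. The indicator of $\{\|z\|^2\le9n\}$ is at most $\exp\bigl(\frac{n_1}{2n}(9n-\|z\|^2)\bigr)$. Integrating this bound shows that the total variation distance is at most
\[
e^{-n/2}+\delta\,e^{9n_1/2}(n/n_1)^{n_1/2}.
\]
For a sufficiently small constant $c_1$ and large $n$, both this quantity and the failure probability in (a) are at most $e^{-c_1n}$. \qed

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}
The function $f$ is constant along $(Y\oplus U)^\perp$. It therefore suffices to bound its second derivative by $C\sigma$ along each $h$ with $\|P_Yh\|^2+\sigma^{-2}\|P_Uh\|^2=1$.

Along such an $h$, the argument of $\psi$ in $\pi_v$ changes at rate at most $3/w_v$. For $i=0,1,2$, the $i$th derivative of $\pi_v$ is thus $O(\sigma w_v^{1-i})$. Since $\theta$ and $\phi$ are constant near zero, $\theta_v$ and $\phi_v$ are smooth, and their $i$th derivatives are $O(w_v^{-i})$. These bounds hold on all of $\R^d$.

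Let $\alpha_l^{(i)}$ be the supremum of the absolute $i$th derivative of $G_v$ along $h$, over all points and all nodes at level $l$. Then $\alpha_0^{(i)}=O(\sigma)$. In \eqref{eq:G}, the coefficients of $G_{v0}$ and $G_{v1}$ are nonnegative and sum to one. The product rule gives
\begin{align*}
\alpha_l^{(0)}&\le\alpha_{l-1}^{(0)}+D_{l-1}+C\sigma2^l,\\
\alpha_l^{(1)}&\le\alpha_{l-1}^{(1)}+C2^{-l}\bigl(\alpha_{l-1}^{(0)}+D_{l-1}\bigr)+C\sigma,\\
\alpha_l^{(2)}&\le\alpha_{l-1}^{(2)}+C2^{-l}\alpha_{l-1}^{(1)}+C4^{-l}\bigl(\alpha_{l-1}^{(0)}+D_{l-1}\bigr)+C\sigma2^{-l}.
\end{align*}
The first line gives $\alpha_l^{(0)}=O(\sigma(l+1)2^l)$. The second then gives $\alpha_l^{(1)}=O(\sigma(l+1)^2)$. The third gives $\alpha_N^{(2)}\le C\sigma\sum_{l\ge0}(l+1)^22^{-l}=O(\sigma)$. \qed

\begin{thebibliography}{99}
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
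\bibitem{aki} S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{cosson} R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, and D. Shah. Gradient descent for low-rank functions. Preprint, 2022.
\bibitem{dpw} R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 2013.
\bibitem{gcp} Z. Goldfeld, P. Cuff, and H. H. Permuter. Semantic-security capacity for wiretap channels of type II. \emph{IEEE Transactions on Information Theory}, 2016.
\bibitem{sega} F. Hanzely, K. Mishchenko, and P. Richt\'arik. SEGA: Variance reduction via gradient sketching. \emph{NeurIPS}, 2018.
\bibitem{hough} M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. \emph{SIAM Journal on Optimization}, 2022.
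\bibitem{mezo} S. Malladi et al. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.
\bibitem{men} M. Menickelly. Augmenting subspace optimization methods with linear bandits. arXiv:2412.14278, 2024.
\bibitem{ns} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 2017.
\bibitem{nozawa} R. Nozawa, P.-L. Poirion, and A. Takeda. Randomized subspace gradient method for constrained optimization. Preprint, 2023.
\bibitem{ptj} Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.
\bibitem{st} D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 1985.
\bibitem{wu} W. Wu et al. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
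\bibitem{wyner} A. D. Wyner. The wire-tap channel. \emph{Bell System Technical Journal}, 1975.
\bibitem{xy} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{yue} P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
\end{thebibliography}

\end{document}
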